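\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ev}{\mathrm{ev}}

\title{Design of MDP Convolutional Codes Beyond Unit Memory Through Frobenius Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constructing an $(n,k,\delta)$ Maximum Distance Profile (MDP) convolutional code amounts to completing a block Toeplitz matrix with $L+1$ block rows, where $L=\lfloor\delta/k\rfloor+\lfloor\delta/(n-k)\rfloor$. Recent constructions over small fields are confined to $L=1$. For all parameters with $L=2$ and every prime power $q\geq n+2$, we construct an MDP code over a field of size at most $q^\delta$. For every fixed $L$, we construct MDP codes over an extension of $\F_q$ whose degree is linear in $\delta$, with $q=O(n)$. We also obtain smaller fields for $L=1$ when $\delta=3$ or the characteristic is two, and for sparse maximally recoverable codes with two local groups.
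\end{abstract}

\section{Introduction}

In a \emph{matrix completion problem}, some entries of a matrix are fixed or tied to each other. The others have to be chosen, in as small a field as possible, so that no full-size minor vanishes unless the constraints force it to. Dang, Lieb, Soto and Sprintson \cite{DLSS26} treat two families of codes from this point of view.

The first family is that of \emph{Maximum Distance Profile} (MDP) convolutional codes \cite{GRS06,HRS05}. For an $(n,k,\delta)$ code, put
$$
L:=\left\lfloor\frac{\delta}{k}\right\rfloor+\left\lfloor\frac{\delta}{n-k}\right\rfloor,\qquad \kappa:=\min\{k,n-k\}.
$$
The matrix to be completed is block triangular and block Toeplitz with $L+1$ block rows. Theorems 7 and 8 of \cite{DLSS26} give MDP codes over $\F_{q^\delta}$, $q\geq n$, for $L=1$ and $\delta=\kappa\in\{2,3\}$. For $L=1$ and arbitrary $\delta=\kappa$, extension degree $\delta$ is reached in \cite{LCEL23,Che23}. Shi, Qiu and Fang \cite{SQF26} recently lowered it to $\lceil\delta/2\rceil$ for odd $q\geq 2n-1$. For $L\geq2$, the general explicit constructions \cite{GRS06,ANP13,ANNR24} need much larger fields: at fixed rate and fixed $L$, the logarithm of their field size grows at least quadratically in $\delta$; see \cite[Table I]{SQF26}. Going beyond $L=1$ is named as a goal in \cite{DLSS26}, and larger memory and even characteristic are left open in \cite{SQF26}.

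The second family is that of \emph{Maximally Recoverable Locally Recoverable Codes with Unequal Locality} (MR-LRCs with UL). For $\ell$ local groups and $h$ global parities, Theorem 3 of \cite{DLSS26} gives a sparse generator matrix over an extension of degree $(\ell-1)\lfloor h^2/4\rfloor+1$. If no such shape is prescribed, smaller fields are available from skew polynomials \cite{MK19,GG22}.

Our main result carries the field size $q^\delta$ over to all parameters with $L=2$. More precisely, for every prime power $q\geq n+2$ we obtain an MDP code over $\F_{q^d}$ with
$$d=\min\{2\kappa,\,n-\kappa\}\leq\delta .$$
For fixed $\kappa$ the field size is $O(n^{2\kappa})$, which is also below the non-constructive bound $O(n^{3\kappa})$ obtained by counting minors. For arbitrary $L$ we obtain extension degree $\kappa(L+1)^{12}$, which is linear in $\delta$ when $L$ is fixed. In both constructions, a twisted Frobenius map preserves every erasure pattern and almost preserves the code.

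Section 2 contains the preliminaries. Section 3 treats $L=2$ and Section 4 treats arbitrary $L$. Section 5 returns to $L=1$, where in particular the field $\F_{q^3}$ of \cite[Theorem 8]{DLSS26} is replaced by $\F_{q^2}$ for the same $q\geq n$. Section 6 lowers the extension degree of the sparse MR-LRCs with two groups to $h$. Section 7 lists what remains open.

\section{Preliminaries}

We first state the completion problems and then the facts about Frobenius maps used to solve them.

\subsection{Convolutional Codes}

\begin{definition}
Let $\F$ be a finite field and $0<k<n$. An $(n,k,\delta)$ \textbf{convolutional code} is the $\F[z]$-row module of a matrix $G(z)\in\F[z]^{k\times n}$ of rank $k$ whose full-size minors have maximal degree $\delta$. The code is \textbf{MDP} if every codeword $\sum_t v_tz^t$ with $v_0\neq0$ satisfies $\sum_{t=0}^L wt(v_t)\geq (L+1)(n-k)+1$.
\end{definition}

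A polynomial matrix is \textbf{left-prime} if it has full row rank at every point of $\overline{\F}$. It is \textbf{row-reduced} if the leading coefficient vectors of its rows are linearly independent. In the latter case, the maximal degree of a full-size minor is the sum of the row degrees, and $\deg\sum_i a_ig_i=\max_i(\deg a_i+\deg g_i)$ for polynomial combinations of the rows $g_i$. Every submodule of $\F[z]^n$ has a row-reduced basis.

For $G_0,\ldots,G_L\in\F^{k\times n}$, the \textbf{sliding generator matrix} is
$$
G_L^c:=\begin{bmatrix}G_0&\cdots&G_L\\ &\ddots&\vdots\\ \mathbf 0&&G_0\end{bmatrix}.
$$
We number its column blocks $0,\ldots,L$ and write a set of columns as $S=(S_0,\ldots,S_L)$ with $S_t\subseteq\{1,\ldots,n\}$.

\begin{definition}
A set $S$ of $(L+1)k$ columns is \textbf{admissible} if
\begin{equation}\label{prefix}
|S_0|+\cdots+|S_t|\leq(t+1)k\qquad\text{for } t=0,\ldots,L.
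\end{equation}
Equivalently, $|S_t|+\cdots+|S_L|\geq(L+1-t)k$ for all $t$. We say that $G_0,\ldots,G_L$ \textbf{solve the completion problem} $\MC(n,k,L)$ if the minor of $G_L^c$ on every admissible set is nonzero.
\end{definition}

\begin{theorem}\cite{GRS06}\label{criterion}
Let $G(z)=\sum_tG_tz^t$ be a left-prime, row-reduced generator matrix of an $(n,k,\delta)$ code. The code is MDP if and only if $G_0,\ldots,G_L$ solve $\MC(n,k,L)$. In that case its dual is an $(n,n-k,\delta)$ MDP code.
\end{theorem}

A solution of $\MC(n,k,L)$ still has to be turned into a code of degree exactly $\delta$. This is a partial realization problem of the kind used in \cite{HRS05}. We include a constructive proof that does not enlarge the field.

\begin{lemma}\label{realize}
Let $L$ and $\kappa$ belong to $(n,k,\delta)$ and let $|\F|\geq2\delta$. Every solution of $\MC(n,\kappa,L)$ over $\F$ yields an $(n,k,\delta)$ MDP code over $\F$.
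\end{lemma}

\begin{proof}
By duality, assume $k=\kappa$. Any set satisfying \eqref{prefix} extends to an admissible set: repeatedly add a column to the block after the last $t$ with equality in \eqref{prefix}, or to block $0$ if there is no such $t$. Hence a vector in the row space of $G_L^c$ can be prescribed arbitrarily on such a set. Let $\mathcal M$ be the $\F[z]$-module of all $v\in\F[z]^n$ for which $(v_0,\ldots,v_L)$ lies in this row space.

Write $\delta=ak+r$ with $0\leq r<k$ and put $b=L-a$. Since $b(n-k)\leq\delta$, we have $k-r+bn\leq(L+1)k$. So \eqref{prefix} holds for the first $k-r$ columns together with the blocks $a+1,\ldots,L$. It also holds for the first $k$ columns together with the blocks $a+2,\ldots,L$. Therefore $\mathcal M$ contains $k-r$ vectors of degree at most $a$ and $r$ vectors of degree at most $a+1$ whose constant terms are linearly independent. Factor the matrix with these rows as $D(z)G'(z)$, where $G'$ is left-prime and row-reduced. As $D(0)$ is invertible, $D$ is invertible modulo $z^{L+1}$. Thus the rows of $G'$ lie in $\mathcal M$, and $G'$ generates a code of degree $\delta'\leq\delta$.

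Suppose that $\delta'<\delta$. Let $g$ be the first row of $G'$, let $j=\deg g\leq\delta'$, and choose $e\in\F^n$ outside the span of the leading coefficient vectors of $G'$. There is a $v\in\mathcal M$ with leading term $ez^{j+1}$. If $j\geq L$, take $v=ez^{j+1}$. If $j<L$, then $g\neq0$ vanishes on the blocks $j+1,\ldots,L$. The last $(L+1)k$ columns form an admissible set, so these blocks must be a proper subset of it, and $v$ can be prescribed on them.

Replace $g$ by $v+cg$ with $c\in\F$. The new matrix is row-reduced with row degree sum $\delta'+1$. It can lose rank only at a point $\zeta$ where $v(\zeta)$ lies in the row space of $G'(\zeta)$, and each such point excludes at most one value of $c$. Since $G'$ with the extra row $v$ is row-reduced, there are at most $\delta'+j+1<2\delta$ such points. So some $c$ keeps the matrix left-prime.

Repeating this step, we reach degree $\delta$. The sliding generator matrix of the result has full rank and its rows lie in the row space of $G_L^c$. The two row spaces are therefore equal, and Theorem \ref{criterion} applies.
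\end{proof}

\subsection{MR-LRCs with UL}

We only need the following case of the definition in \cite{DLSS26}.

\begin{definition}
Let $G_i\in\F^{k_i\times n_i}$ with $k_i\leq n_i$ and $P_i\in\F^{k_i\times h}$ for $i=0,1$. The code generated by
\begin{equation}\label{lrc}
\begin{bmatrix}G_0&0&P_0\\0&G_1&P_1\end{bmatrix}
\end{equation}
is an \textbf{MR-LRC with UL} if it becomes an MDS code of dimension $k_0+k_1$ whenever $n_i-k_i$ columns through $G_i$ are deleted for $i=0,1$. Its last $h$ coordinates are the \textbf{global parities}.
\end{definition}

\subsection{Frobenius Maps}

Let $K=\F_{q^d}$ and $\sigma(b)=b^q$. We apply $\sigma$ to vectors entrywise and to rational functions coefficientwise. By Moore's determinant formula, the matrix $(b_s^{q^i})_{0\leq i,s<m}$ is invertible if and only if $b_0,\ldots,b_{m-1}$ are linearly independent over $\F_q$. An additive map $\Phi$ of a vector space is \textbf{semilinear} if $\Phi(bv)=\sigma(b)\Phi(v)$ for all scalars $b$. A subspace $U$ is \textbf{invariant} if $\Phi(U)\subseteq U$.

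The next lemma is the linear algebra behind Drinfeld's vanishing lemma (see \cite{Mum78}). Its hypothesis on $C$ also occurs in the characterization of Gabidulin codes in \cite{HM17}.

\begin{lemma}\label{step}
Let $\Phi$ be semilinear and $Z$ invariant. Let $C$ be a subspace with $\Phi(C)\subseteq C+Ke$ for some vector $e$. Then $C\cap Z$ or $C+Z$ is invariant.
\end{lemma}

\begin{proof}
If $C\cap Z$ is not invariant, there is a $v\in C\cap Z$ with $\Phi(v)\in Z\setminus C$. Then $C+Ke=C+K\Phi(v)\subseteq C+Z$, and so $\Phi(C+Z)\subseteq C+Z$.
\end{proof}

\section{Construction of MDP convolutional codes with $L=2$}

As in \cite{DLSS26}, we fix $G_0$ to be a Vandermonde matrix over the base field. We separate the blocks by elements of different norms, an idea from linearized Reed--Solomon codes \cite{Mar18} that underlies the skew polynomial construction for $L=1$ in \cite{Che23}. The new ingredient is to twist the Frobenius map on the middle block by the evaluation points themselves. This makes Lemma \ref{step} compatible with a Toeplitz matrix of three blocks.

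Let $2k\leq n$, $d=\min\{2k,n-k\}$, $q\geq4$ and $K=\F_{q^d}$. Let $\alpha$ be a primitive element of $K$. Its norm $\omega=\alpha^{(q^d-1)/(q-1)}$ is primitive in $\F_q$, so $\omega^2\neq1$. The $\F_q$-linear map
$$\psi:K\to K,\qquad \psi(b)=\alpha b^q,$$
satisfies $\psi^d=\omega\cdot\mathrm{id}$. A nonzero polynomial in $\psi$ of degree less than $d$ is given by a nonzero polynomial in $b$ of degree less than $q^d$, so it is not the zero map. Hence the minimal polynomial of $\psi$ has degree $d$, and $\psi$ has a cyclic vector $\beta$. Put $\beta_s=\psi^s(\beta)$ for $s\geq0$. Then $\beta_0,\ldots,\beta_{d-1}$ is an $\F_q$-basis of $K$, and $\beta_{s+d}=\omega\beta_s$.

Choose distinct $x_1,\ldots,x_n\in\F_q$ with
\begin{equation}\label{points}
x_j^d\notin\{\omega,\omega^{-1}\}.
\end{equation}
This excludes two elements of $\F_q$ if $\gcd(d,q-1)=1$, and none otherwise. For $i\geq0$ define
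$$
y_i(x):=\frac{1}{1-\omega x^d}\sum_{s=0}^{d-1}\beta_{i+s}x^s,\qquad
w_i(x):=\frac1{1-\omega^2}\sum_{s=0}^{d-1}\beta_{i+s}\,y_s(x).
$$

\begin{theorem}\label{two}
The matrices
$$
G_0=(x_j^i),\qquad G_1=(y_i(x_j)),\qquad G_2=(w_i(x_j)),
$$
with $0\leq i<k$ and $1\leq j\leq n$, solve $\MC(n,k,2)$ over $\F_{q^d}$.
\end{theorem}

\begin{proof}
We identify a function of $x$ with its vector of values at $x_1,\ldots,x_n$, and we multiply vectors entrywise. Since $\psi$ is $\F_q$-linear, $\alpha\sigma(y_i)=y_{i+1}$. It follows that $\alpha^2\sigma(\beta_{i+s}y_s)=\beta_{i+s+1}y_{s+1}$. Using $\beta_{i+d}=\omega\beta_i$ and $y_d=\omega y_0$, the defining sums telescope to
\begin{equation}\label{telescope}
y_i-\alpha x\,\sigma(y_i)=\beta_i,\qquad w_i-\alpha^2\sigma(w_i)=\beta_iy_0 .
\end{equation}

Up to nonzero row factors, $(\beta_{i+s})_{0\leq i,s<d}$ is the Moore matrix of $\beta_0,\ldots,\beta_{d-1}$. So the numerators of $y_0,\ldots,y_{d-1}$ form a basis of the polynomials of degree less than $d$. As $k+d\leq n$, the vectors $1,x,\ldots,x^{k-1},y_0,\ldots,y_{d-1}$ are therefore a basis of the $[n,k+d]$ generalized Reed--Solomon code
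$$
R:=\left\{\frac{f}{1-\omega x^d}\ :\ \deg f<k+d\right\}.
$$
Since $d\geq k$, the $2k$ rows of $G_0$ and $G_1$ are linearly independent.

Let $C\subseteq K^{3n}$ be the row space of $G_2^c$. It has the basis
$$
\mathbf a_i=(x^i,y_i,w_i),\qquad \mathbf b_i=(0,x^i,y_i),\qquad \mathbf c_i=(0,0,x^i),\qquad 0\leq i<k,
$$
and we define $\mathbf b_k$ by the same formula. Consider the semilinear map
$$
\Phi(v_0,v_1,v_2):=\big(\sigma(v_0),\ \alpha x\,\sigma(v_1),\ \alpha^2\sigma(v_2)\big).
$$
By \eqref{telescope},
$$
\Phi(\mathbf a_i)=\mathbf a_i-\beta_i\mathbf b_0,\qquad \Phi(\mathbf b_i)=\alpha\mathbf b_{i+1},\qquad \Phi(\mathbf c_i)=\alpha^2\mathbf c_i .
$$
Hence $\Phi(C)\subseteq C+K\mathbf b_k$.

The map $\Phi^d$ is $K$-linear and diagonal. Its entries are $1$ on block $0$, $\omega x_j^d$ on block $1$, and $\omega^2$ on block $2$. By \eqref{points} and $\omega^2\neq1$, no two blocks share an eigenvalue. So the projections onto the blocks are polynomials in $\Phi^d$, and every invariant subspace splits as $U=U_0\oplus U_1\oplus U_2$ along the blocks.

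Let $S$ be admissible, so that
$$|S_0|\leq k\qquad\text{and}\qquad k\leq|S_2|\leq\min\{3k,n\}=k+d.$$
The space $Z$ of vectors vanishing on $S$ is invariant and has dimension $3n-3k$. We have to show $C\cap Z=0$. Lemma \ref{step} leaves two cases.

\underline{Case 1: $U=C\cap Z$ is invariant.} A word of $C$ has the form
$$(u_0G_0,\ u_0G_1+u_1G_0,\ u_0G_2+u_1G_1+u_2G_0).$$
If it is supported on block $0$, the independence of the rows of $G_0$ and $G_1$ gives $u_0=0$. Thus $U_0=0$. If it is supported on block $1$, then $u_0=0$, and block $2$ gives $u_1=0$. Thus $U_1=0$. If it is supported on block $2$, it equals $(0,0,u_2G_0)$, and it vanishes on $S_2$ only if $u_2=0$, because $|S_2|\geq k$. Thus $U_2=0$, and $C\cap Z=0$.

\underline{Case 2: $U=C+Z$ is invariant.} Now $U_t$ contains block $t$ of every word of $C$, as well as every vector vanishing on $S_t$. The space $U_0$ contains the MDS code generated by $G_0$, and $|S_0|\leq k$, so $U_0=K^n$. The space $U_1$ contains the vector $1$ and is stable under $v\mapsto\alpha x\,\sigma(v)$. It therefore contains all powers of $x$, so $U_1=K^n$. The space $U_2$ contains $1,\ldots,x^{k-1}$ and $y_0$, and it is stable under $\sigma$. It therefore contains the MDS code $R$, and $|S_2|\leq k+d$ gives $U_2=K^n$. Hence $C+Z=K^{3n}$, and $C\cap Z=0$ by counting dimensions.
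\end{proof}

\begin{corollary}\label{cortwo}
Let $(n,k,\delta)$ be any parameters with $L=2$, and let $q\geq n+2$ be a prime power. Then the construction gives an $(n,k,\delta)$ MDP code over $\F_{q^d}$, where $d=\min\{2\kappa,n-\kappa\}\leq\delta$. If $\gcd(d,q-1)>1$, then $q\geq\max\{n,4\}$ is enough.
\end{corollary}

\begin{proof}
Since $L=2$, we have $\delta\geq2\kappa$ or $\delta\geq n-\kappa$, and also $\delta\leq3\kappa-1$. If $\kappa=1$, then $q^d\geq4\geq2\delta$. Otherwise $q^d\geq n^2\geq4\kappa^2\geq2\delta$. Apply Theorem \ref{two} with $\kappa$ in place of $k$, and then Lemma \ref{realize}.
\end{proof}

\begin{remark}
The corollary includes the $(2k,k,k)$ codes, over $\F_{q^k}$. This is the rate excluded in \cite{LCEL23,Che23,SQF26}. For fixed $\kappa$, our field size is $O(n^{2\kappa})$. Counting the admissible minors gives existence over fields of size $O(n^{3\kappa})$ \cite{Lie19}, and the extension degree of the weighted Reed--Solomon codes of \cite{ANNR24} is quadratic in the dimension. The gain concerns $\kappa\geq2$, since for $\kappa=1$ fields of linear size are known in characteristic two \cite{BY18}.
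\end{remark}

\section{Construction of MDP convolutional codes with arbitrary $L$}

For larger $L$ we proceed in two steps. We first construct a code over $\F_{q^k}$ whose column distances fall short of the optimum by an amount depending only on $L$. We then remove this defect by changing a number of rows that also depends only on $L$.

Let $L\geq1$, $q>\max\{n,L+1\}$ and $K=\F_{q^k}$. Let $\alpha$ be primitive in $K$, with norm $\omega\in\F_q$, and choose distinct $x_1,\ldots,x_n\in\F_q\setminus\{\alpha\}$. In this section, $\Phi$ is the automorphism of $K(x)[[z]]$ that acts as $\sigma$ on $K$, fixes $x$, and sends $z$ to $\alpha z$. Then $\Phi^s(z)=c_sz$ with $c_s\in K^*$ and $c_k=\omega$. Define
$$
\ell_s:=\Phi^s(x-\alpha-z)=x-\alpha^{q^s}-c_sz,\qquad B(x,z):=\frac1{\ell_0\ell_1\cdots\ell_{k-1}} .
$$
Each $B(x_j,z)$ is a unit of $K[[z]]$. We say that $f=\sum_tf_t(x)z^t$ \textbf{vanishes at} $(t,j)$ if $f_t(x_j)=0$.

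The following lemma uses a Frobenius analogue of the folded Wronskian of \cite{GK16}. A determinant of this kind of order two appears in \cite{SQF26}.

\begin{lemma}\label{zeros}
Let $0\leq m\leq L$ and $u=\sum_{t=0}^mu_t(x)z^t\in K[x,z]$, with $u_0\neq0$ and $\deg u_0<k$. Suppose that $\deg u_t\leq e_t$, where $e_0\leq\cdots\leq e_m$. Then $uB$ vanishes at no more than $e_0+\cdots+e_m+m(m+1)$ pairs $(t,j)$ with $t\leq m$.
\end{lemma}

\begin{proof}
Put $f=uB$. The coefficient of $z^t$ in $B$ has a pole of order exactly $t+1$ at each of the $k$ conjugates of $\alpha$. One of these is not a root of $u_0$, and there $f_t$ has a pole of order $t+1$. So $f_t\neq0$ for all $t$.

Consider the $K(x)$-space $E=K(x)[[z]]/(z^{m+1})$ with basis $1,z,\ldots,z^m$. Let $\Delta\in K(x)$ be the determinant with rows $f,\Phi f,\ldots,\Phi^mf$. If $\Delta=0$, the first linear dependence among these rows yields a proper invariant subspace containing $f$. The linear map $\Phi^k$ multiplies $z^t$ by $\omega^t$, and these eigenvalues are distinct because $q-1>L$. So the subspace is spanned by some of the $z^t$. This is impossible, as all $f_t$ are nonzero. Hence $\Delta\neq0$.

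At $x_j$, the entry in row $i$ and column $t$ is regular with value $c_i^t\,f_t(x_j)^{q^i}$. Thus the order of $\Delta$ at $x_j$ is at least the number of $t\leq m$ with $f_t(x_j)=0$.

Let $D=\ell_0\cdots\ell_{k+m-1}$. Multiplication by $D$ on $E$ has determinant $D(x,0)^{m+1}$. Moreover, $D\,\Phi^if$ is $\Phi^iu$ times $m$ of the factors $\ell_s$, so its coefficient of $z^t$ is a polynomial of degree at most $e_t+m$. Therefore $D(x,0)^{m+1}\Delta$ is a nonzero polynomial of degree at most $\sum_t(e_t+m)$. Counting its roots proves the lemma.
\end{proof}

For the second step, put
$$
\mu:=\min\{k,L^3+L^2\},\qquad \nu:=\mu+L^2,\qquad M:=(L+1)\nu,
$$
and let $\lambda$ have degree $(L+1)^{12}$ over $K$. Define $U_i:=x^i$ for $0\leq i<k-\mu$, and
$$
U_{k-\mu+i}:=\sum_{t=0}^L\sum_{a=0}^{\nu-1}\lambda^{(M-\nu t-a+i)^2}x^{k-\mu+a}z^t\qquad\text{for }0\leq i<\mu .
$$
The powers of $\lambda$ serve to isolate one term of each minor, as in \cite{ANP13,ANNR24,DLSS26}. Here they occur in only $\mu$ rows, so the degree of $\lambda$ does not depend on $k$.

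\begin{theorem}\label{general}
Let $G_t$ be the coefficient of $z^t$ in the $k\times n$ matrix with entries $U_i(x_j,z)B(x_j,z)$. Then $G_0,\ldots,G_L$ solve $\MC(n,k,L)$ over $K(\lambda)$.
\end{theorem}

\begin{proof}
Fix an admissible set $S$. For a polynomial $u(x,z)$, let $\ev(u)$ be the vector of the values $(uB)_t(x_j)$ with $0\leq t\leq L$ and $j\in S_t$. The rows of the minor on $S$ are the vectors $\ev(z^sU_i)$. We consider the monomials $x^az^t$ with $a<k+L^2$ and $t\leq L$. Call such a monomial \emph{low} if $a<k-\mu$ and \emph{high} otherwise. Let $V_\tau\subseteq K^S$ be spanned by the images of all these monomials with $t\geq\tau$.

\underline{Step 1: The low monomials with $t<\tau$ have independent images modulo $V_\tau$.}
Here $0\leq\tau\leq L+1$. A dependence gives a $u\neq0$ with $\ev(u)=0$ and all $\deg u_t<k+L^2$, whose first nonzero coefficient $u_\rho$ has degree less than $k-\mu$. In particular $\mu=L^3+L^2$. Apply Lemma \ref{zeros} to $z^{-\rho}u$ with $m=L-\rho$. As $S$ is admissible,
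\begin{align*}
(m+1)k&\leq(k-\mu-1)+m(k+L^2-1)+m(m+1)\\
&=(m+1)k+mL^2+m^2-\mu-1 .
\end{align*}
This contradicts $m\leq L$.

\underline{Step 2: $\dim V_\tau\geq(L+1-\tau)k$.}
Let $m=L-\tau\geq0$, and let $S'$ consist of the last $(m+1)k$ columns of $S$. After a shift by $\tau$, this is an admissible set for $m+1$ blocks. Let $\mathcal N\subseteq K[x]^{m+1}$ be the $K[x]$-module of all $u=\sum_{t=\tau}^Lu_tz^t$ such that $uB$ vanishes on $S'$. The evaluation map $K[x]^{m+1}\to K^{S'}$ is onto, by interpolation and because each $B(x_j,z)$ is a unit. So $\mathcal N$ has codimension $(m+1)k$ over $K$, and it has a row-reduced basis whose degrees $d_0,\ldots,d_m$ add up to $(m+1)k$.

Suppose that $d_i<k$. Shift the corresponding basis vector to its first nonzero coefficient and apply Lemma \ref{zeros} with all $e_t=d_i$. This gives $(m'+1)k\leq(m'+1)(d_i+m')$ for some $m'\leq L$. Hence $d_i\geq k-L$ for all $i$, and the sum of the degrees forces $d_i\leq k+L^2$ for all $i$. The elements of $\mathcal N$ of degree less than $k+L^2$ thus form a space of dimension $\sum_i(k+L^2-d_i)=(m+1)L^2$. So the restriction of $V_\tau$ to $S'$ has dimension $(m+1)k$.

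\underline{Step 3: Isolating one term.}
Let $Q$ be the quotient of $K^S$ by the images of all low monomials. By Step 1, $\dim Q=N:=(L+1)\mu$. For $y=\nu t+a$ with $0\leq t\leq L$ and $0\leq a<\nu$, let $v_y\in Q$ be the image of the high monomial $x^{k-\mu+a}z^t$. By Steps 1 and 2,
\begin{equation}\label{hall}
\dim\langle v_y: y\geq\nu\tau\rangle=\dim V_\tau+\tau(k-\mu)-(L+1)(k-\mu)\geq(L+1-\tau)\mu .
\end{equation}
In particular, the $v_y$ span $Q$.

Give the row $\ev(z^sU_{k-\mu+i})$ the label $r=\nu s+i$, and let $r_1<\cdots<r_N$ be these labels. Modulo the low rows, row $r$ equals $\sum_{y\geq\nu s}\lambda^{(M-y+r)^2}v_y$. Up to a factor in $K^*$, the minor on $S$ is therefore
\begin{equation}\label{expand}
\sum_{\varphi}\lambda^{\sum_r(M-\varphi(r)+r)^2}\det\big(v_{\varphi(r_1)},\ldots,v_{\varphi(r_N)}\big),
\end{equation}
where $\varphi$ runs over the maps with $\nu\lfloor r/\nu\rfloor\leq\varphi(r)<M$.

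Scan $y=M-1,\ldots,0$ and keep $v_y$ whenever it is independent of the vectors kept so far. This gives a basis with indices $y_1^*<\cdots<y_N^*$. Any basis with indices $y_1<\cdots<y_N$ satisfies $y_i\leq y_i^*$ for all $i$. By \eqref{hall}, the map $\varphi^*(r_i)=y_i^*$ occurs in \eqref{expand}. If $\varphi$ has a nonzero coefficient and its values are $y_1<\cdots<y_N$, then
$$
\sum_r(M-\varphi(r)+r)^2\ \geq\ \sum_i(M-y_i+r_i)^2\ \geq\ \sum_i(M-y_i^*+r_i)^2 .
$$
The first inequality is the rearrangement inequality, and the second uses $y_i\leq y_i^*<M$. Equality holds in both only for $\varphi=\varphi^*$. Hence \eqref{expand} is the value at $\lambda$ of a nonzero polynomial over $K$.

Its degree is at most $N(M+\mu)^2$. Since $N\leq L^2(L+1)^2$ and $M+\mu\leq L^2(L+2)^2$, this is less than $(L+1)^{12}$. So the minor is nonzero.
\end{proof}

Since $\delta<(L+1)\kappa$, the field is large enough for Lemma \ref{realize}, and we obtain the following.

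\begin{corollary}\label{corgeneral}
For all $(n,k,\delta)$ with $L\geq1$ and every prime power $q>\max\{n,L+1\}$, the construction gives an $(n,k,\delta)$ MDP code over $\F_{q^d}$ with $d=\kappa(L+1)^{12}$.
\end{corollary}

\begin{remark}
At fixed rate and fixed $L$, a code symbol now has $O(n\log n)$ bits. For the general explicit constructions \cite{GRS06,ANP13,ANNR24}, the estimates in \cite[Table I]{SQF26} are of order at least $n^2$. Because of the factor $(L+1)^{12}$, this gain is asymptotic. It is also a gain among explicit constructions only, since at fixed rate a counting argument shows that $O(n)$ bits suffice.
\end{remark}

\section{Construction of MDP convolutional codes with $L=1$}

This case contains the partial unit-memory codes of \cite{DLSS26}. We perturb a code over $\F_q$ by a Gabidulin code placed on a few coefficients, an idea that Hu and Yekhanin \cite{HY16} used for MR-LRCs.

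Let $k\geq3$, $m=\lfloor(k-1)/2\rfloor$ and $K=\F_{q^{2m}}$. Let $[I_m\ X]$ generate a $[2m,m]$ Gabidulin code $\mathcal G$ over $K$. Its rank distance over $\F_q$ is $m+1$ \cite{Gab85}. So $\mathcal G$ meets every $m$-dimensional subspace of $K^{2m}$ with a basis over $\F_q$ only in $0$.

If $k$ is odd, let $q\geq n$, choose distinct $x_1,\ldots,x_n\in\F_q$, and put $\gamma=x^k$. If $k$ is even, let $q\geq2n$ be a power of two and choose distinct $x_j\in\F_q$ of absolute trace $0$. In this case put $\gamma=x^k+\eta x^{k-1}$, where $\eta\in\F_q$ has absolute trace $1$.

\begin{theorem}\label{one}
Let $G_0=(x_j^i)_{0\leq i<k}$ and
$$
G_1=\big(\gamma(x_j)x_j^i\big)_{0\leq i<k}+\begin{bmatrix}0_{(k-m)\times m}\\X\end{bmatrix}\big(x_j^{k+i}\big)_{0\leq i<m}.
$$
Then $G_0,G_1$ solve $\MC(n,k,1)$ over $\F_{q^{2m}}$.
\end{theorem}

\begin{proof}
Consider pairs of polynomials $g,w$ with $\deg g<k$ and $\deg w<k+m$, and put $f=\gamma g+w$. Let
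$$\pi(g,w)=(g_{k-m},\ldots,g_{k-1},w_k,\ldots,w_{k+m-1})$$
list their top coefficients. The row space of $G_1^c$ consists of the evaluations of those $(g,f)$ with $\pi(g,w)\in\mathcal G$.

Let $S$ be admissible, with $|S_0|=i\leq k$ and $|S_1|=2k-i$, and put $A_t=\prod_{j\in S_t}(x-x_j)$. The space $W$ of pairs with $A_0\mid g$ and $A_1\mid f$ has a basis over $\F_q$. It suffices to show that $\dim W=m$ and that $\pi$ is injective on $W$.

We have $\max\{i,k-i\}\geq k-m$, except when $k=2m+2$ and $i=m+1$. In this exceptional case, $A_1$ and $\gamma A_0$ are monic of degree $k+m+1$. The coefficient of $x^{k+m}$ in their difference has trace $1$, so
\begin{equation}\label{exception}
\deg(A_1-\gamma A_0)=k+m.
\end{equation}

The space $W$ is isomorphic to the kernel of
$$(a,b)\mapsto A_1a-\gamma A_0b\in K[x]_{<2k}/K[x]_{<k+m},\qquad \deg a<i,\quad \deg b<k-i.$$
Taking $a=0$ or $b=0$ produces polynomials of every degree from $2k-\max\{i,k-i\}$ to $2k-1$. Together with \eqref{exception}, this shows that the map is onto. Hence $\dim W=k-(k-m)=m$.

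Now let $(g,w)\in W$ with $\pi(g,w)=0$, so that $\deg g<k-m$ and $\deg w<k$. If $g=0$, then $A_1\mid w$ and $w=0$. Otherwise $\deg f=k+\deg g$, and the two divisibilities give $\deg g\geq\max\{i,k-i\}$. So we are in the exceptional case, with $g=cA_0$ and $f=cA_1$ for some $c\neq0$. Then \eqref{exception} contradicts $\deg w<k$.
\end{proof}

For $L=1$ we have $2\delta<4\kappa\leq n^2$, so Lemma \ref{realize} applies.

\begin{corollary}
Let $L=1$ and $\kappa\geq3$. For odd $\kappa$ and every prime power $q\geq n$, we get an $(n,k,\delta)$ MDP code over $\F_{q^{\kappa-1}}$. For even $\kappa$ and every power of two $q\geq2n$, we get one over $\F_{q^{\kappa-2}}$.
\end{corollary}

\begin{remark}
For $\delta=\kappa=3$, the field size is $q^2$ with $q\geq n$. It is $q^3$ with $q\geq n$ in \cite{DLSS26}, and $q^2$ with odd $q\geq2n-1$ in \cite{SQF26}. In characteristic two, the corollary lowers the extension degree $\kappa$ of \cite{LCEL23,Che23} for all $\kappa\geq3$, and it reaches $\lceil\kappa/2\rceil$ for $\kappa=3,4$. If $\kappa\geq5$ and odd characteristic is allowed, the exponent of \cite{SQF26} is smaller than ours.
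\end{remark}

\section{Construction of MR-LRCs with UL and two local groups}

For two groups, a determinant of order two improves \cite[Theorem 3]{DLSS26} without changing the shape of the generator matrix. Let $h\leq\min\{k_0,k_1\}$, and let $q\geq\max_i(n_i+k_i)$ satisfy $h\mid q-1$. Let $\zeta\in\F_q$ have order $h$. By Hilbert's Theorem 90 there is a $\theta\in\F_{q^h}^*$ with $\theta^q=\zeta\theta$.

\begin{theorem}\label{mr}
For $i=0,1$, let $G_i=\big(1/(p_{i,s}-x_{i,j})\big)_{0\leq s<k_i,\,1\leq j\leq n_i}$ be a Cauchy matrix with parameters in $\F_q$ and $p_{i,s}=\zeta^s$ for $s<h$. Let
$$
P_i:=\begin{bmatrix}\mathrm{Diag}(1,\theta^i,\ldots,\theta^{(h-1)i})\\0_{(k_i-h)\times h}\end{bmatrix}.
$$
Then \eqref{lrc} generates an MR-LRC with UL over $\F_{q^h}$.
\end{theorem}

\begin{proof}
Let $e_0,e_1\geq0$. Suppose that the codeword of a message $(m_{i,s})$ vanishes at $k_i-e_i$ positions of group $i$ and on a set $T$ of $e_0+e_1$ global parities. We have to show that the message is zero.

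The numerator of $\sum_sm_{i,s}/(p_{i,s}-x)$ has degree less than $k_i$. Dividing out its $k_i-e_i$ known roots leaves a polynomial $g_i$ of degree less than $e_i$, and $m_{i,s}=c_{i,s}g_i(p_{i,s})$ with $c_{i,s}\in\F_q^*$. For $s\in T$, the parity equation and its $q$-th power are
$$
c_{0,s}g_0(\zeta^s)+\theta^sc_{1,s}g_1(\zeta^s)=0,\qquad
c_{0,s}\sigma(g_0)(\zeta^s)+\zeta^s\theta^sc_{1,s}\sigma(g_1)(\zeta^s)=0 .
$$
So $x\,g_0\,\sigma(g_1)-\sigma(g_0)\,g_1$ has at least $|T|$ roots. If $g_0g_1\neq0$, this polynomial is nonzero of degree $\deg g_0+\deg g_1+1<|T|$, a contradiction. Hence one $g_i$ is zero. The other then has $|T|$ roots and is zero as well.
\end{proof}

\begin{remark}
The extension degree in \cite{DLSS26} is $\lfloor h^2/4\rfloor+1$, which exceeds $h$ for $h\geq4$. Unlike that theorem, ours needs $h\mid q-1$ and particular Cauchy matrices. The exponent $h$ equals that of the construction in \cite{GG22}, so the gain lies in reaching it with diagonal $P_i$ and with $G_i$ over the base field.
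\end{remark}

\section{Conclusion}

The field size $q^\delta$, with $q$ close to $n$, is attainable for every MDP code with $L=2$. For each fixed $L$, an extension degree linear in $\delta$ is attainable by an explicit construction. We do not know whether extension degree $\delta$ suffices for $L\geq3$, or whether the quadratic character argument of \cite{SQF26} can halve the degree in Corollary \ref{cortwo}. Extension degree $\lceil\kappa/2\rceil$ for $L=1$ in characteristic two remains open for $\kappa\geq5$. Finally, our argument for sparse MR-LRCs does not extend to three or more local groups.

\end{document}
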